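# Distributionally Robust Multi-Objective Bayesian Optimization: A Regret Proof Without Discretization

Claude

*Autonomous unpublished manuscript*

## Abstract

Expensive black-box systems often have several objectives and depend on a context whose distribution may shift. The paper *Distributionally Robust Bayesian Optimization: From Single to Multiple Objectives* states a sublinear regret bound for this problem under $\varphi$-divergence uncertainty sets of constant radius. We give a short, self-contained proof for the same algorithm, assumptions and parameters. It uses no $\epsilon$-net: the set on which the confidence bounds fail has too little volume to cover a small copy of the domain around the optimum. We also show that the printed inequality is false in general, because its lower-order term omits a factor. We prove the corrected inequality at every horizon, and the printed inequality, with its exact constants, beyond an explicit threshold. This threshold is optimal up to a constant factor.

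## 1 Introduction

Bayesian Optimization (BO) searches for the maximum of an expensive function by fitting a Gaussian Process (GP) to past evaluations. Its standard guarantee is the regret bound for the Upper Confidence Bound (UCB) rule of Srinivas et al. (2010).

In applications, several objectives may depend on one random context, whose distribution can change after training. Distributionally Robust Optimization (DRO) scores each decision under the worst distribution in an uncertainty set. The paper named in the abstract, cited below as [S], proposes a UCB algorithm for this setting and bounds its regret in its Theorem 1. The proof builds a sequence of nets, establishes confidence bounds on them, and imports a concentration inequality. It is carried out for one objective and then repeated for each of $K$ objectives.

This paper gives a simpler proof. Our contributions are as follows:

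- We prove the regret bound in two short steps (Theorem 1). The confidence bounds are needed at only two points per round, and all objectives are handled at once. The proof uses the exploration parameter stated in Theorem 1 of [S], whereas the proof in [S] enlarges it by $2\log K$.
- We determine, up to a constant, the horizon from which the printed inequality is valid (Theorem 1 and Proposition 1). Below that horizon it can fail, even for one objective, so we prove a corrected version there.

### 1.1 Related Work

The closest work is [S]. We keep its overall plan of optimism, a bounded density ratio, and information gain. Its net argument and information bound come from Srinivas et al. (2010), and its random scalarization from Paria et al. (2020). The optimistic comparison of worst-case values appears in Kirschner et al. (2020). Like [S], they pass from expected to observed contexts through Lemma 3 of Kirschner & Krause (2018). Inatsu (2025) bounds the expected regret of a different, randomized algorithm for general robustness measures.

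Two recent papers study optimism in single-objective BO by other means. Zheng (2026) obtains uniform confidence bands from entropy estimates for specific kernels. Wang (2026) obtains asymptotic optimism, with estimated kernel parameters, by averaging observations near the optimum.

Our tools are classical. Shrinking a convex set towards its optimum and comparing volumes is the idea of Blum & Kalai (1999) for universal portfolios. We are not aware of an earlier use of it to replace the net in a UCB analysis. The exponential supermartingale below is of the kind used by Freedman (1973). Table 1 compares the two proofs.

| Step | Proof in [S] | This paper |
|---|---|---|
| Continuous domain | Nets, rounding, and confidence bounds at all net points | One volume comparison |
| $K$ objectives | Separate confidence events for each objective | One scalarized process |
| Unobserved contexts | $K$ uses of an imported inequality | One supermartingale, checked in a line |
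| Sum of variances | Imported | The same bound, with its proof |

Table 1: Ingredients of the two proofs.

## 2 Preliminaries

### 2.1 Gaussian Process

We use the model of [S]. The objective is $\boldsymbol f=(f_1,\dots,f_K)$, where $f_i\sim GP(0,k_i)$ is defined on $\mathcal X\times\mathcal C$ and has variance at most $1$ everywhere. Round $t$ reveals a context $c_t$ and the values $y_t^i=f_i(x_t,c_t)+\eta_t^i$, with independent $\mathcal N(0,\sigma_f^2)$ noise.

Given the first $t$ rounds, $f_i(x,c)$ is Gaussian with mean and variance

$$
\begin{aligned}
\mu_t^i(x,c)&=\boldsymbol k_t^i(x,c)^\top(\boldsymbol K_t^i+\sigma_f^2\boldsymbol I)^{-1}\boldsymbol y_t^i,\\
\sigma_t^i(x,c)^2&=k_i((x,c),(x,c))-\boldsymbol k_t^i(x,c)^\top(\boldsymbol K_t^i+\sigma_f^2\boldsymbol I)^{-1}\boldsymbol k_t^i(x,c).
\end{aligned}\tag{1}
$$

Here $\boldsymbol K_t^i$ is the kernel matrix of the observed pairs, and $\boldsymbol k_t^i(x,c)$ lists their covariances with $(x,c)$. The maximum information gains and their normalized sum are

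$$
\gamma_T^i=\sup\ \tfrac12\log\det(\boldsymbol I+\sigma_f^{-2}\boldsymbol K_T^i),
\qquad
\Gamma_T=\sum_{i=1}^K\frac{2\gamma_T^i}{\log(1+\sigma_f^{-2})},
$$

where the supremum is over all sequences of $T$ pairs.

### 2.2 Distributionally Robust Optimization

Let $P_t$ be a reference distribution with full support on the finite set $\mathcal C$, and let $\varepsilon_t>0$. Both may be constant in $t$. Let $\varphi$ be convex and lower semicontinuous, with $\varphi(1)=0$ and $\varphi=+\infty$ on the negative axis. We use the normalization $\varphi\ge0$, which [S] uses in its examples and its proof. The uncertainty set is

$$
\mathcal U_t=\Big\{Q:\ \sum_{c}P_t(c)\,\varphi\big(Q(c)/P_t(c)\big)\le\varepsilon_t\Big\}.
$$

As in [S], the constant $M=\sup_t\sup\{m:\varphi(m)\le\varepsilon_t/\min_cP_t(c)\}\ge1$ is assumed finite. For $Q\in\mathcal U_t$, each summand above is at most $\varepsilon_t$, so

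$$
Q(c)\le MP_t(c)\qquad\text{for all }c\in\mathcal C.\tag{2}
$$

## 3 Distributionally Robust Multi-Objective Bayesian Optimization

In round $t$, the algorithm of [S] draws a weight vector $\boldsymbol s_t$ from the probability simplex, independently of $\boldsymbol f$ and the past. Define the scalarized objective, mean and width by

$$
g_t=\boldsymbol s_t^\top\boldsymbol f,\qquad m_t=\boldsymbol s_t^\top\boldsymbol\mu_{t-1},\qquad w_t=\boldsymbol s_t^\top\boldsymbol\sigma_{t-1}\in[0,1].
$$

The acquisition function is

$$
\alpha_t(x)=\inf_{Q\in\mathcal U_t}\mathbb E_{c\sim Q}\big[m_t(x,c)+\sqrt{\beta_t}\,w_t(x,c)\big].\tag{3}
$$

In [S] this function is written in dual form, using the identity (Ben-Tal et al., 2013)

$$
\inf_{Q\in\mathcal U_t}\mathbb E_Q[u]=\sup_{\lambda\ge0,\ \eta\in\mathbb R}\Big(-\eta-\lambda\varepsilon_t-\lambda\,\mathbb E_{P_t}\Big[\varphi^\star\Big(\frac{-u-\eta}{\lambda}\Big)\Big]\Big)
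$$

for $u:\mathcal C\to\mathbb R$, where $\varphi^\star$ is the convex conjugate. Our analysis uses only equation 3.

**Algorithm 1** (DRMOBO, from [S]). For $t=1,2,\dots$:

1. Draw $\boldsymbol s_t$ and select a measurable maximizer $x_t$ of $\alpha_t$.
2. Draw $c_t\sim P_t$ independently and observe $y_t^1,\dots,y_t^K$.
3. Update the posteriors by equation 1.

In [S] the context is drawn first. The order is immaterial, since $\alpha_t$ does not involve $c_t$.

## 4 Theoretical Results

Let $F_t(x)=\inf_{Q\in\mathcal U_t}\mathbb E_{c\sim Q}[g_t(x,c)]$, and let $x_t^*$ maximize $F_t$. The regret in round $t$ is $r_t=F_t(x_t^*)-F_t(x_t)\ge0$. The assumptions are those of [S].

**Assumption 1.** *The set $\mathcal X\subseteq[-r,r]^d$ is compact and convex, and $\mathcal C$ is finite.*

**Assumption 2.** *The sample paths are continuously differentiable in $x$. There are $a,b>0$ such that, for all $i\in[K]$, $j\in[d]$, $c\in\mathcal C$ and $L>0$,*

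$$
\Pr\Big(\sup_{x\in\mathcal X}|\partial f_i(x,c)/\partial x_j|>L\Big)\le ae^{-(L/b)^2}.
$$

We may take $a\ge1$. Otherwise, letting $L\downarrow0$ shows that each partial derivative is a centered Gaussian with an atom at zero. It then vanishes almost surely, and so does the regret.

For $\delta\in(0,1)$, put $\ell=\log(3/\delta)$ and

$$
N_t=\Big(2dt^2br\sqrt{\log(8d|\mathcal C|a/\delta)}\Big)^d,\qquad
\pi_t=\frac{\pi^2t^2}{6},\qquad
\beta_t=2\log\frac{8N_t|\mathcal C|\pi_t}{\delta}.\tag{4}
$$

In [S], $N_t$ is the cardinality $|\mathcal X_t|$ of a net, so $N_t\ge1$ is understood. Here it need not be an integer. Theorem 1 of [S] asserts that, with probability larger than $1-\delta$,

$$
\sum_{t=1}^Tr_t\le4M\sqrt{\beta_TT\Gamma_T}+16MK\log\frac{24K}{\delta}+\frac{\pi^2}{6}.\tag{5}
$$

**Theorem 1.** *Under Assumptions 1 and 2, run Algorithm 1 with the parameters in equation 4. With probability larger than $1-\delta$, simultaneously for all $T\ge1$,*

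$$
\sum_{t=1}^Tr_t\le\frac{16}{5}M\sqrt{\beta_T}\,\big(\sqrt{T\Gamma_T}+\ell\big)+\frac{\pi^2}{6}\sqrt{1+\log K}.\tag{6}
$$

*In particular, on this event:*

*(i) for every $T$, equation 5 holds with its middle term multiplied by $\max\{1,\sqrt{\beta_T}/(5K)\}$;*

*(ii) equation 5 holds exactly as printed whenever $\sqrt{T\Gamma_T}\ge4\ell$.*

If some kernel takes the value $1$ on its diagonal, then $\Gamma_T\ge1$ and (ii) covers all $T\ge16\ell^2$. For $\delta=0.05$, this means $T\ge269$.

The correction in (i) traces back to equations 27 and 36 of [S]. They apply an inequality for variables bounded by $B$ with $B=1$, although the variables are only bounded by $\sqrt{\beta_T}$. Restoring this bound multiplies the middle term of equation 5 by at least $\sqrt{\beta_T}$. Theorem 1 therefore implies the bound that the repaired argument of [S] would give. Section 5 shows that a correction is unavoidable.

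*Proof of Theorem 1.* Let $\mathcal F_t$ be generated by the first $t-1$ rounds and $\boldsymbol s_t$. Then $m_t$, $w_t$ and $x_t$ are $\mathcal F_t$-measurable, and $c_t$ has conditional law $P_t$. We first bound the regret by the width, and then sum the widths.

**Lemma 1.** *With probability at least $1-5\delta/8$, for all $t\ge1$,*

$$
r_t\le2\sqrt{\beta_t}\,\sup_{Q\in\mathcal U_t}\mathbb E_{c\sim Q}[w_t(x_t,c)]+\frac{\sqrt{1+\log K}}{t^2}.
$$

*Proof.* Consider the set on which the confidence bounds fail:

$$
B_t=\big\{x\in\mathcal X:\ |g_t(x,c)-m_t(x,c)|>\sqrt{\beta_t}\,w_t(x,c)\text{ for some }c\big\}.
$$

Fix $(x,c)$ and condition on $\mathcal F_t$. If $w_t=0$, then $g_t=m_t$ almost surely. Otherwise $(g_t-m_t)/w_t$ is a convex combination of standard normal variables, so by convexity its moment generating function is at most $e^{\lambda^2/2}$. The Chernoff bound gives

$$
\Pr(x\in B_t\mid\mathcal F_t)\le2|\mathcal C|e^{-\beta_t/2}=\frac{\delta}{4N_t\pi_t}.\tag{7}
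$$

Let $\nu$ be the uniform probability measure on $\mathcal X$, taken within its affine hull. Evaluating equation 7 at $x_t$ gives the first bound below. Integrating it against $\nu$ and applying Markov's inequality gives the second:

$$
\Pr(x_t\in B_t)\le\frac{\delta}{4\pi_t},\qquad
\Pr\big(\nu(B_t)\ge1/N_t\big)\le N_t\,\mathbb E[\nu(B_t)]\le\frac{\delta}{4\pi_t}.
$$

By Assumption 2, all $Kd|\mathcal C|$ partial derivatives are bounded by $L=b\sqrt{\log(8Kd|\mathcal C|a/\delta)}$, except with probability $\delta/8$. Since $\sum_t1/\pi_t=1$, with probability at least $1-5\delta/8$ we have, for every $t$,

$$
x_t\notin B_t,\qquad \nu(B_t)<1/N_t,\qquad F_t\text{ is $L$-Lipschitz for }\|\cdot\|_1.
$$

Put $h=N_t^{-1/d}\le1$. By convexity, the shrunken copy $(1-h)x_t^*+h\mathcal X$ lies in $\mathcal X$. Its $\nu$-measure is $h^{\dim\mathcal X}\ge1/N_t$, so it contains a point $z\notin B_t$. As $\|z-x_t^*\|_1\le2rdh$,

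$$
F_t(x_t^*)-2rdhL\le F_t(z)\le\alpha_t(z)\le\alpha_t(x_t)\le F_t(x_t)+2\sqrt{\beta_t}\sup_{Q\in\mathcal U_t}\mathbb E_{c\sim Q}[w_t(x_t,c)].
$$

The four steps use, in order, the Lipschitz bound, $z\notin B_t$, the choice of $x_t$, and $x_t\notin B_t$. Finally, equation 4 and $\log(8d|\mathcal C|a/\delta)\ge1$ give $2rdhL\le\sqrt{1+\log K}/t^2$. $\square$

**Lemma 2.** *With probability at least $1-\delta/3$, for all $T\ge1$,*

$$
\sum_{t=1}^T\mathbb E_{c\sim P_t}[w_t(x_t,c)]\le\frac85\big(\sqrt{T\Gamma_T}+\ell\big).
$$

*Proof.* Let $Z_t=w_t(x_t,c_t)\in[0,1]$, so that the $t$-th summand is $\bar Z_t=\mathbb E[Z_t\mid\mathcal F_t]$. Convexity and $e^{-1}<3/8$ give $e^{-u}\le1-5u/8$ on $[0,1]$. Hence $\mathbb E[e^{-Z_t}\mid\mathcal F_t]\le e^{-5\bar Z_t/8}$, and $\exp\sum_{t\le T}(\frac58\bar Z_t-Z_t)$ is a nonnegative supermartingale starting at $1$. By Ville's maximal inequality, such a process ever reaches $e^\ell$ with probability at most $e^{-\ell}=\delta/3$. Outside that event, for all $T$,

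$$
\sum_{t=1}^T\bar Z_t\le\frac85\Big(\sum_{t=1}^TZ_t+\ell\Big).\tag{8}
$$

The remaining computation is that of Srinivas et al. (2010). Write $v_t^i=\sigma_{t-1}^i(x_t,c_t)^2\in[0,1]$. Equation 1 and the Schur complement formula give $\prod_{t\le T}(1+\sigma_f^{-2}v_t^i)=\det(\boldsymbol I+\sigma_f^{-2}\boldsymbol K_T^i)$. Using $\|\boldsymbol s_t\|_2\le1$ and then the concavity of the logarithm,

$$
\sum_{t=1}^TZ_t^2\le\sum_{i=1}^K\sum_{t=1}^Tv_t^i\le\sum_{i=1}^K\sum_{t=1}^T\frac{\log(1+\sigma_f^{-2}v_t^i)}{\log(1+\sigma_f^{-2})}\le\Gamma_T.\tag{9}
$$

Thus $\sum_{t\le T}Z_t\le\sqrt{T\Gamma_T}$ by Cauchy–Schwarz. $\square$

Both lemmas hold with probability at least $1-23\delta/24$. By equation 2, the supremum in Lemma 1 is at most $M\,\mathbb E_{c\sim P_t}[w_t(x_t,c)]$. Summing over $t$, with $\beta_t\le\beta_T$, and applying Lemma 2 proves equation 6.

The last term of equation 6 is at most $\pi^2/6+\log K$, and the middle term of equation 5 is at least $16MK\ell+\log K$. This gives (i). When $\ell\le\frac14\sqrt{T\Gamma_T}$, the first term of equation 6 is at most $4M\sqrt{\beta_TT\Gamma_T}$, which gives (ii). $\blacksquare$

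## 5 A Synthetic Counterexample

This section is not needed for Theorem 1. It shows that the condition in (ii) cannot be removed, and that its constant $4$ cannot be lowered below $1/50$.

Take $K=d=r=\sigma_f=1$, $\mathcal X=[0,1]$, $\mathcal C=\{0,1\}$, and $P_t$ uniform. Let

$$
f(x,c)=\theta xc,\qquad\theta\sim\mathcal N(0,1).
$$

Both assumptions hold with $a=1$ and $b=\sqrt2$, and $\Gamma_T=\log_2(1+T)$. Take the total variation divergence, $\varphi(m)=|m-1|$ for $m\ge0$, with $\varepsilon_t=1/2$. Then $\mathcal U_t=\{Q:1/4\le Q(1)\le3/4\}$ and $M=2$.

**Proposition 1.** *Let $n$ be a sufficiently large integer and let $\delta=3e^{-2n}$, so that $\ell=2n$. In this instance, equation 5 fails with probability larger than $\delta$ at every $T\ge n$ with $\sqrt{T\Gamma_T}\le\ell/50$. The horizon $T=n$ is one of these.*

*Proof.* Consider the event that $c_1=\dots=c_n=0$ and $\theta\le-\sqrt n$. Its probability is $\exp(-(\log2+\frac12+o(1))n)$, which exceeds $\delta$ for large $n$.

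Observations at context $0$ leave the prior unchanged. On this event, for $t\le n$, we therefore have $\alpha_t(x)=\sqrt{\beta_t}\,x/4$, whose unique maximizer is $x_t=1$. However, $F_t(x)=3\theta x/4$ is maximized at $0$. Thus $r_t\ge\frac34\sqrt n$ for $t\le n$, and

$$
\sum_{t=1}^Tr_t\ge0.75\,n^{3/2}\qquad\text{for all }T\ge n.
$$

If $\sqrt{T\Gamma_T}\le\ell/50=n/25$, then $T\le n^2$, and equation 4 gives $\beta_T=4n+O(\log n)$ uniformly over such $T$. The right side of equation 5 is then at most

$$
8\cdot(2+o(1))\sqrt n\cdot\frac n{25}+O(n)=(0.64+o(1))\,n^{3/2},
$$

which is smaller than the regret. Lastly, $\sqrt{n\log_2(1+n)}\le n/25$ for large $n$, so $T=n$ qualifies. $\square$

## 6 Conclusion

The regret bound for DRMOBO follows from one volume comparison, one supermartingale and one determinant identity. The inequality printed in [S] holds once $\sqrt{T\Gamma_T}\ge4\log(3/\delta)$. At shorter horizons its lower-order term needs, in general, a correction, which Theorem 1 supplies. The main conclusion of [S], sublinear regret under a constant uncertainty radius, is unaffected.

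## References

[S] *Distributionally Robust Bayesian Optimization: From Single to Multiple Objectives.* Manuscript.

A. Ben-Tal, D. den Hertog, A. De Waegenaere, B. Melenberg, and G. Rennen. Robust solutions of optimization problems affected by uncertain probabilities. *Management Science*, 59(2), 2013.

A. Blum and A. Kalai. Universal portfolios with and without transaction costs. *Machine Learning*, 35, 1999.

D. Freedman. Another note on the Borel–Cantelli lemma and the strong law, with the Poisson approximation as a by-product. *Annals of Probability*, 1(6):910–925, 1973.

Y. Inatsu. Bayesian optimization of robustness measures under input uncertainty: A randomized Gaussian process upper confidence bound approach. arXiv:2504.03172, 2025.

J. Kirschner, I. Bogunovic, S. Jegelka, and A. Krause. Distributionally robust Bayesian optimization. *AISTATS*, 2020.

J. Kirschner and A. Krause. Information directed sampling and bandits with heteroscedastic noise. *COLT*, 2018.

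B. Paria, K. Kandasamy, and B. Póczos. A flexible framework for multi-objective Bayesian optimization using random scalarizations. *UAI*, PMLR 115, 2020.

R. T. Rockafellar and S. Uryasev. Optimization of conditional value-at-risk. *Journal of Risk*, 2(3), 2000.

N. Srinivas, A. Krause, S. Kakade, and M. Seeger. Gaussian process optimization in the bandit setting: No regret and experimental design. *ICML*, 2010. arXiv:0912.3995.

H. Wang. Convergence rates of GP-UCB with estimated covariance parameters. arXiv:2612.01049, 2026.

Y. Zheng. Posterior-width UCB: Nearly tight Bayesian cumulative regret bound via sharp exploration coefficients. arXiv:2612.11358, 2026.

## A Dependence on the Density Ratio

For a fixed horizon $T$, the same proof improves $M$ to $\sqrt M$ in the leading term. With probability larger than $1-\delta$,

$$
\sum_{t=1}^Tr_t\le\sqrt{\tfrac{32}{5}M\beta_TT\Gamma_T}+\tfrac{16}{5}M\sqrt{\beta_T}\,\ell+\frac{\pi^2}{6}\sqrt{1+\log K}.
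$$

*Proof.* If $\Gamma_T=0$, all objectives vanish. Otherwise set $\lambda=\sqrt{2M\Gamma_T/(5T)}$. Following the threshold formula for conditional value-at-risk (Rockafellar & Uryasev, 2000), take $Z_t=(w_t(x_t,c_t)-\lambda)_+$. By equation 2, the supremum in Lemma 1 is at most $\lambda+M\bar Z_t$.

Equation 8 applies to these variables too, since they lie in $[0,1]$. Moreover, $(w-\lambda)_+\le w^2/(4\lambda)$, so equation 9 bounds their sum by $\Gamma_T/(4\lambda)$. The suprema in Lemma 1 therefore sum to at most

$$
\lambda T+\frac{2M\Gamma_T}{5\lambda}+\frac85M\ell=\sqrt{\tfrac85MT\Gamma_T}+\frac85M\ell.
$$

Substituting this into Lemma 1 gives the claim. $\square$
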